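\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\M{\mathcal{M}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\R{\mathbb{R}}
\def\dd{\mathrm{d}}
\def\dist{\operatorname{dist}}
\def\Real{\operatorname{Re}}
\def\LAD{\bar{\mathbf{M}}_\alpha}
\newcommand{\br}[1]{\langle #1\rangle}

\title[Spectral Convergence of Landmark Alternating Diffusion]{Sharp Fluctuations and Spectral Convergence of Landmark Alternating Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Landmark Alternating Diffusion (LAD) fuses two sensors by diffusing through $m$ landmarks with bandwidth $\epsilon$. On a $d$-dimensional manifold, Yeh, Wu, Talmon and Tsui obtained pointwise convergence when $m$ exceeds roughly $\epsilon^{-d/2-2}$, and conjectured that $\epsilon^{-d/2-1}$ suffices. We prove their conjecture and show that it is sharp. We then show that the output of LAD needs far fewer landmarks. For smooth models with $d\ge2$, the leading eigenvalues and eigenvectors converge once $m\ge\epsilon^{-d/2-c}$ for any fixed $c>0$, and the exponent $d/2$ is optimal. A suitable bandwidth gives the uniform eigenvector error $m^{-2/(d+2)+o(1)}$. We also correct the limiting operator and show that its leading nontrivial eigenvalues need not be real.
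\end{abstract}

\maketitle

\section{Introduction}

When several sensors observe one system, a basic task is to recover the variables that they share. Alternating diffusion (AD), due to Lederman and Talmon \cite{LT}, does this by multiplying the diffusion matrices of the sensors and embedding the data with the leading eigenvectors of the product. Talmon and Wu \cite{TW} studied it under a common manifold model. To lower the cost of the eigendecomposition, Yeh, Wu, Talmon and Tsui \cite{LAD} combined AD with the landmark scheme ROSELAND \cite{SW,SLW}. Their algorithm, Landmark Alternating Diffusion (LAD), handles $n$ data points in $O(nm^2)$ operations by using $m$ landmarks. Its usefulness therefore depends on how small $m$ may be.

The main result of \cite{LAD} is a pointwise limit for the rescaled LAD matrix, with bias $O(\epsilon^{1/2})$ and stochastic error $O(\sqrt{\log n}\,m^{-1/2}\epsilon^{-d/4-1})$. On numerical evidence, its authors conjecture that $d/4+1$ can be replaced by $d/4+1/2$. They also hypothesize that the spectrum is asymptotically real. Convergence of the eigenvectors, from which the embedding is built, is not proved there.

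Spectral convergence is well studied for reversible random walks. See \cite{vLBB,DWW,WR,CGT} for graph Laplacians and \cite{SW,SLW} for ROSELAND, which is LAD with identical sensors and $\alpha=0$. On manifolds, Garc\'ia Trillos, Li and Venkatraman \cite{GLV} reach the rate $n^{-2/(d+4)}$ up to logarithms, and Bae and Polonik \cite{BP} give first-order expansions. In our scaling, both require $n\epsilon^{d/2+2}$ to be large. For Poisson clouds in Euclidean domains, Armstrong and Venkatraman \cite{AV} obtain optimal rates down to the percolation threshold. All these results concern matrices that are similar to symmetric ones, as does the recent landmark version of vector diffusion maps \cite{LAVDM}. LAD is in general not reversible, and we know of no spectral convergence theorem for it.

This paper has three contributions. First, we prove the conjectured stochastic error, together with a matching central limit theorem. Second, and mainly, we prove that the leading eigenspaces of LAD converge uniformly, with error
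\[
O\Big(\epsilon+\frac{m^{o(1)}}{m\epsilon^{d/2}}\Big)\qquad(d\ge2),
\]
and that the eigenvalues converge as well. This includes bandwidths at which the pointwise error diverges, and the required number of landmarks has the optimal exponent. Third, we identify the limiting operator with bias $O(\epsilon)$. It differs from the operator stated in \cite{LAD}, and it can have nonreal leading eigenvalues. The upper bound on the stochastic error uses only the regularity assumed in \cite{LAD}. The other results assume a $C^\infty$ model.

For the spectral theorem we expand the resolvent to arbitrary order in the sampling noise. Several ingredients have precedents. Symmetry in law is used to cancel the mean drift of a walk in a random environment in \cite{BK,SZ}. Summing self-energy diagrams by a cancellation, and bounding the remaining graphs by two edge-disjoint spanning trees, are ideas from the work of Yang, Yau and Yin on random band matrices \cite{YYY}; see also \cite{Bo} for expansions of averaged Green's functions. Lebeau and Michel \cite{LM} treat a random walk on a manifold as a semiclassical operator. Here the symmetry is only approximate, and the matrix depends nonlinearly on two samples.

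Section \ref{sec:back} recalls the algorithm, and Section \ref{sec:main} states the theorems. Section \ref{sec:ex} gives two counterexamples. The theorems are proved in Section \ref{sec:proof}.

\section{Background on Landmark Alternating Diffusion (LAD)}\label{sec:back}

Two sensors record pairs $(s_i,r_i)\in\R^{d_1}\times\R^{d_2}$, $1\le i\le n$. Choose landmarks $(a_k,b_k)$, $1\le k\le m$, where $2\le m\le n$. Given kernels $\tilde K^{(1)},\tilde K^{(2)}$ and a bandwidth $\epsilon$, form
\[
\bar{\mathbf W}^{(1)}_{ik}=\tilde K^{(1)}\Big(\frac{\|s_i-a_k\|}{\sqrt\epsilon}\Big),\qquad
\bar{\mathbf W}^{(2)}_{ik}=\tilde K^{(2)}\Big(\frac{\|r_i-b_k\|}{\sqrt\epsilon}\Big).
\]
This is the kernel convention used in the proofs of \cite{LAD}. Fix $\alpha\in[0,1]$ and let $\bar{\mathbf D}^{(2)}=\operatorname{diag}(\bar{\mathbf W}^{(2)\top}\bar{\mathbf W}^{(2)}\mathbf 1_m)$. The \emph{LAD matrix} $\LAD$ is obtained by dividing each row of
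\[
\bar{\mathbf W}^{(1)}(\bar{\mathbf D}^{(2)})^{-\alpha}\bar{\mathbf W}^{(2)\top}\in\R^{n\times n}
\]
by its sum. It is a stochastic matrix of rank at most $m$. The algorithm computes its leading eigenvectors from an $m\times m$ problem and uses them as coordinates.

\section{Asymptotic Analysis of LAD under the Manifold Setup}\label{sec:main}

\subsection{Manifold setting}

Let $\M$ be a compact connected smooth $d$-manifold without boundary. Sensor $\ell\in\{1,2\}$ is an embedding $\iota^{(\ell)}:\M\to\R^{d_\ell}$. It induces a metric $g^{(\ell)}$, a volume $dV^{(\ell)}$, a gradient $\nabla^{(\ell)}$ and a Laplace--Beltrami operator $\Delta^{(\ell)}\le0$. The data and landmarks are the images of points $x_i,z_k\in\M$.

The $x_i$ are i.i.d.\ with law $p\,dV^{(2)}$, and the $z_k$ are i.i.d.\ with law $p_Z\,dV^{(2)}$. We allow two sampling schemes. In the \emph{independent scheme} of \cite{LAD}, the two samples are independent. In the \emph{subset scheme}, $z_k=x_k$ and $p_Z=p$. Up to relabeling, this is uniform subsampling of the data. Our results cover both schemes unless stated otherwise.

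\begin{assumption}\label{A}
The embeddings are $C^4$. The densities $p,p_Z$ are bounded above and away from zero. The kernels are positive and $C^1$, with $\tilde K^{(\ell)}(t)+|\partial_t\tilde K^{(\ell)}(t)|\le Ce^{-ct^2}$ and $\int_{\R^d}\tilde K^{(\ell)}(\|v\|)\,dv=1$.
\end{assumption}

\begin{assumption}\label{B}
Assumption \ref{A} holds, the embeddings and densities are $C^\infty$, and $\tilde K^{(\ell)}(\|\cdot\|)$ is a Schwartz function on $\R^{d_\ell}$.
\end{assumption}

Write $K_\ell(x,y)=\tilde K^{(\ell)}(\|\iota^{(\ell)}(x)-\iota^{(\ell)}(y)\|/\sqrt\epsilon)$ and $K_\ell[\sigma](x)=\int K_\ell(x,y)\,\sigma(dy)$.

\begin{definition}
Let $\sigma_X=\epsilon^{-d/2}p\,dV^{(2)}$ and $\sigma_Z=\epsilon^{-d/2}p_Z\,dV^{(2)}$. Define
\begin{gather*}
D_2=K_2\big[K_2[\sigma_Z]\,\sigma_X\big],\qquad
Uf=K_1\big[D_2^{-\alpha}K_2[f\sigma_X]\,\sigma_Z\big],\\
D_1=U1,\qquad Tf=Uf/D_1 .
\end{gather*}
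Define $\hat D_2,\hat U,\hat D_1,\hat T$ by the same formulas, with
\[
\hat\sigma_X=\frac{\epsilon^{-d/2}}n\sum_i\delta_{x_i},\qquad
\hat\sigma_Z=\frac{\epsilon^{-d/2}}m\sum_k\delta_{z_k}
\]
in place of $\sigma_X,\sigma_Z$.
\end{definition}

The operator $T$ is called $T_{\mathrm{lan},\epsilon,\alpha}$ in \cite{LAD}. With $\boldsymbol f=(f(x_i))_i$, we have $\hat Tf(x_i)=(\LAD\boldsymbol f)_i$.

\subsection{Pointwise convergence}

Set
\[
c_\ell=\frac1{2d}\int_{\R^d}\|v\|^2\tilde K^{(\ell)}(\|v\|)\,dv,\qquad
\rho_1=(pp_Z)^{1-\alpha}\frac{dV^{(2)}}{dV^{(1)}},\qquad \rho_2=p,
\]
and
\begin{equation}\label{eq:L}
\cL f=\sum_{\ell=1}^2c_\ell\Big(\Delta^{(\ell)}f+2g^{(\ell)}\big(\nabla^{(\ell)}\log\rho_\ell,\nabla^{(\ell)}f\big)\Big).
\end{equation}

\begin{theorem}[Bias]\label{thm:bias}
Under Assumption \ref{B}, for $f\in C^4(\M)$ and small $\epsilon$,
\[
\|Tf-f-\epsilon\cL f\|_\infty\le C\epsilon^2\|f\|_{C^4}.
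\]
\end{theorem}

The expansion in \cite{LAD} has remainder $O(\epsilon^{3/2})$ for $f\in C^3$. Its operator agrees with \eqref{eq:L} when $g^{(1)}=g^{(2)}$, but in general it needs two corrections. The singular values relating the two metrics must enter through their inverse squares. For example, $\iota^{(1)}=2\iota^{(2)}$ and uniform sampling give $(c_1/4+c_2)\Delta^{(2)}$. There are also first-order terms caused by the variation of $g^{(1)}$ relative to $g^{(2)}$.

To describe the fluctuations at $x$, give $T_x\M$ the Lebesgue measure of $g^{(2)}$. Let $k_\ell$ be the probability density on $T_x\M$ proportional to $\tilde K^{(\ell)}(|v|_{g^{(\ell)}})$. For real $f\in C^1$, regard $df_x$ as a linear function and put
\[
\psi=k_1\,df_x,\qquad \Phi_Z=\psi-\alpha\,k_2*k_2*\psi,\qquad
\Phi_X=(k_1*k_2)\,df_x-\alpha\,k_2*\psi .
\]

\begin{theorem}[Variance]\label{thm:var}
\leavevmode
\begin{enumerate}[(a)]
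\item Under Assumption \ref{A}, for each $A>0$ there is $C$ with the following property. If $\epsilon\le1/C$, $m\epsilon^{d/2}\ge C\log m$ and $f$ is Lipschitz, then with probability at least $1-m^{-A}$,
\[
\frac{\|\hat Tf-Tf\|_\infty}{\epsilon}\le C\operatorname{Lip}(f)\frac{\sqrt{\log m}}{m^{1/2}\epsilon^{d/4+1/2}} .
\]
\item Under Assumption \ref{B} and the independent scheme, let $\epsilon\to0$, $m/n\to\varsigma\in[0,1]$, and $m\epsilon^{d/2}\ge m^\kappa$ for a fixed $\kappa>0$. For real $f\in C^1$ and $x\in\M$,
\[
m^{1/2}\epsilon^{d/4+1/2}\,\frac{\hat Tf(x)-Tf(x)}\epsilon\ \Longrightarrow\
\mathcal N\Big(0,\ \frac{\|\Phi_Z\|_{L^2}^2}{p_Z(x)}+\varsigma\frac{\|\Phi_X\|_{L^2}^2}{p(x)}\Big).
\]
The same limit holds conditionally on $x_1=x$. The variance is positive whenever $df_x\ne0$.
\end{enumerate}
\end{theorem}

For $m=\lceil n^\beta\rceil$ and $A=2/\beta$, part (a) is the rate conjectured in \cite{LAD}. Part (b) shows that neither exponent can be improved, for any $\alpha$. In particular, in the setting of (b), pointwise convergence fails when $m\epsilon^{d/2+1}\to0$.

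\subsection{Spectral convergence}

The elliptic operator $\cL$ has discrete spectrum, with finitely many eigenvalues in each right half-plane. Fix $a>0$ such that no eigenvalue has real part $-a$. Let $\zeta_1,\dots,\zeta_s$ be the distinct eigenvalues with real part greater than $-a$. Let $E_i\subset C^\infty(\M)$ be the generalized eigenspace of $\zeta_i$, and let $\varrho_i$ be the size of its largest Jordan block. Put $d_*=\max(d,2)$.

\begin{theorem}[Main theorem]\label{thm:spec}
Suppose Assumption \ref{B} holds. Fix $0<\tau<\kappa<1$ and $A>0$, and set
\[
\cE=\epsilon+\frac{m^\tau}{m\epsilon^{d_*/2}} .
\]
There is $C$ such that, whenever $\epsilon\le1/C$, $n\ge m$ and $m\epsilon^{d_*/2}\ge m^\kappa$, the following hold with probability at least $1-m^{-A}$.
\begin{enumerate}[(a)]
\item The eigenvalues $\lambda$ of $\LAD$ with $|\lambda|\ge1-a\epsilon$, counted with algebraic multiplicity, split into groups $G_1,\dots,G_s$ with $|G_i|=\dim E_i$ and
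\[
\max_{\lambda\in G_i}\Big|\frac{\lambda-1}\epsilon-\zeta_i\Big|^{\varrho_i}
+\Big|\frac1{|G_i|}\sum_{\lambda\in G_i}\frac{\lambda-1}\epsilon-\zeta_i\Big|\le C\cE .
\]
\item There is a linear isomorphism $\mathcal I_i$ from $E_i$ onto the sum of the generalized eigenspaces of $\LAD$ for $G_i$, such that
\[
\max_{1\le j\le n}|(\mathcal I_if)_j-f(x_j)|\le C\cE\|f\|_\infty\qquad(f\in E_i).
\]
\end{enumerate}
\end{theorem}

Balancing the two terms of $\cE$ gives the following.

\begin{corollary}
Take $\epsilon=m^{-2/(d_*+2)}$. For every $\tau>0$, the eigenspaces in Theorem \ref{thm:spec} converge uniformly at rate $O(m^{-2/(d_*+2)+\tau})$. So do the rescaled eigenvalues whose limits are semisimple.
\end{corollary}

In comparison, balancing Theorems \ref{thm:bias} and \ref{thm:var} gives the pointwise rate $m^{-2/(d+6)}$, up to a logarithm. The corollary does not conflict with the minimax bound of \cite{GLV}, which concerns $C^2$ densities and includes the error in the gradient.

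\section{Two Counterexamples}\label{sec:ex}

\subsection{Too few landmarks}

For $d\ge2$, the exponent $d/2$ in the hypothesis of Theorem \ref{thm:spec} cannot be lowered.

\begin{proposition}
Under Assumption \ref{A}, let both kernels be Gaussian. Let $m=\lceil n^\beta\rceil\to\infty$ with $0<\beta<1$, and suppose $m\epsilon^{d/2}\le m^{-\kappa}$ for some $\kappa>0$. With probability bounded away from zero, $\LAD$ has at least $cm$ eigenvalues satisfying $|\lambda-1|=o(\epsilon)$.
\end{proposition}

\begin{proof}
We have $\LAD=\mathbf P_1\mathbf P_2$, where the stochastic matrices $\mathbf P_\ell$ have rows
\[
\mathbf P_1(j,l)\propto K_1(x_j,z_l)w_l,\qquad \mathbf P_2(k,j)\propto K_2(z_k,x_j),
\]
and $w_l=(\bar{\mathbf D}^{(2)}_{ll})^{-\alpha}\sum_jK_2(z_l,x_j)$. The $m\times m$ matrix $\mathbf P=\mathbf P_2\mathbf P_1$ has the same nonzero eigenvalues.

Put $r=m^{-1/d}$ and $H=r^2/\epsilon\ge m^{2\kappa/d}$. With probability tending to one, the data form a $C(\log n/n)^{1/d}$-net, and this radius is $o(r)$. Then $w_l=e^{o(H)}$ uniformly in $l$. Call $z_k$ isolated if no other landmark is within distance $r$. This has probability at least $(1-C/m)^{m-1}$. So with probability bounded below, at least $c'm$ landmarks are isolated.

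Fix a small $\theta>0$. From an isolated $z_k$, the step $\mathbf P_2$ stays within distance $\theta r$, and then $\mathbf P_1$ returns to $z_k$, except with probability at most $\gamma=e^{-c''H}$. Hence $\mathbf P_{kk}\ge1-\gamma$, and
\[
\operatorname{tr}e^{(\mathbf P-I)/\gamma}\ge\sum_ke^{(\mathbf P_{kk}-1)/\gamma}\ge c'm/e .
\]
Eigenvalues with $1-\Real\lambda>\gamma\log m$ contribute at most $1$ in total, and every other eigenvalue contributes at most $1$. Thus at least $c'm/e-1$ eigenvalues satisfy $|1-\lambda|^2\le2(1-\Real\lambda)\le2\gamma\log m$. This is $o(\epsilon^2)$, since $\epsilon^{-1}\le H^{1+1/\kappa}$.
\end{proof}

\subsection{Nonreal leading eigenvalues}

The leading eigenvalues of $\LAD$ all tend to $1$, so their imaginary parts should be measured against the spectral gap. In this sense the real-spectrum hypothesis of \cite{LAD} fails, and so does the self-adjointness of the limit asserted there.

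\begin{proposition}
There is a smooth model on the two-dimensional torus, with Gaussian kernels and constant $p=p_Z$, for which $\cL$ does not depend on $\alpha$ and its two leading nonzero eigenvalues are not real. In the regime of Theorem \ref{thm:spec}, the two leading nontrivial eigenvalues $\lambda$ of $\LAD$ are therefore such that $|\operatorname{Im}\lambda|/(1-\Real\lambda)$ tends in probability to a positive constant.
\end{proposition}

\begin{proof}
On $(\R/\pi\mathbb Z)\times(\R/2\pi\mathbb Z)$ let $u=t\sin2x$, $v=t\cos2x$ and
\[
g^{(1)}=dx^2+e^{-2u}(dy-v\,dx)^2,\qquad g^{(2)}=dx^2+dy^2 .
\]
Both metrics come from smooth embeddings \cite{Na}. Take equal kernels. Since $\rho_1$ is proportional to $e^u$,
\[
c_1^{-1}\cL f=2f_{xx}+(vf_y)_x+vf_{xy}+(1+e^{2u}+v^2)f_{yy}+u'(f_x+vf_y).
\]
For $f=\varphi(x)e^{iy}$, this acts on $\varphi$ as $2\partial_x^2-2+tL_1+t^2L_2+O(t^3)$, where
\[
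L_1=(2+2i)(\cos2x\,\partial_x-\sin2x),\qquad L_2=(2i-1)\cos^22x-2\sin^22x .
\]
We perturb the simple eigenpair $(-2,1)$ analytically \cite[Chapter VII]{Ka}. The function $L_11$ has mean zero, and the first corrector is $\varphi_1=-\frac{1+i}4\sin2x$. The means of $L_21$ and $L_1\varphi_1$ are $i-\frac32$ and $-\frac i2$. So $c_1^{-1}\cL$ has the eigenvalue
\[
-2+\frac{i-3}2\,t^2+O(t^3),
\]
and also its conjugate. At $t=0$, the spectrum of $c_1^{-1}\cL$ in $\{\Real\zeta>-5\}$ is $0,-2,-2$. G\aa rding's inequality keeps this part of the spectrum bounded, so it still consists of three eigenvalues for small $t$. Any small $t\ne0$ proves the claim.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proof}

\subsection{Background material}

Put
\[
h=\sqrt\epsilon,\qquad\delta=(mh^d)^{-1/2},\qquad\bar\delta=\delta\sqrt{\log m},\qquad\eta=(mh^{d_*})^{-1/2}.
\]
Distances, geodesics and $\Delta$ refer to $g^{(2)}$. We write $\dd x=h^{-d}dV^{(2)}(x)$, and integral kernels are taken with respect to this measure. The sampling noises are $\xi^X=\hat\sigma_X-\sigma_X$ and $\xi^Z=\hat\sigma_Z-\sigma_Z$.

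Let $\br{x,y}=1+\dist(x,y)/h$, so that $\br{x,z}\le\br{x,y}\br{y,z}$. For a tuple $\mathbf x$ of points, let $\br{\mathbf x}$ be the largest bracket of two entries. The notation $F\lesssim G$ means $F\le C(\log(1/h))^CG$.

A ball of radius $rh$ has $\dd x$-measure at most $Cr^d$. Dyadic summation gives
\begin{equation}\label{eq:conv}
\int\br{x,z}^{-d}\dd z\lesssim1,\qquad
\int\br{x,z}^{-b}\br{z,y}^{-b'}\dd z\lesssim\br{x,y}^{d-b-b'}
\end{equation}
for $0\le b,b'\le d$ with $b+b'\ge d$.

\begin{lemma}\label{lem:conc}
Suppose $\bar\delta\le1$. Let $\phi_x(y)$ be deterministic, bounded in modulus by $C\br{x,y}^{-d-1}$, and $Ch^{-C}$-Lipschitz in $x$. For either noise $\xi$, with probability at least $1-m^{-A}$, we have $\sup_x|\int\phi_x\,d\xi|\le C_A\bar\delta$.
\end{lemma}

\begin{proof}
For fixed $x$, the integral is a sum of independent centered variables bounded by $C\delta^2$, with total variance at most $C\delta^2$. Apply Bernstein's inequality on an $m^{-C'}$-net. Since $h^{-1}\le m$ and $\xi$ has total variation at most $2m$, the bound extends to all $x$.
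\end{proof}

\begin{lemma}\label{lem:mom}
Suppose $\delta\le1$, and let $a_1,\dots,a_r\in\{X,Z\}$. The measure $\mathbb E[\xi^{a_1}\otimes\dots\otimes\xi^{a_r}]$ is a sum of at most $C_r$ terms $c\,\mu_\pi$. Here $\pi$ is a partition of $\{1,\dots,r\}$, and $\mu_\pi$ identifies the variables in each block and integrates the common variable against $\sigma_X$ or $\sigma_Z$. The coefficients satisfy $|c|\le C_r\delta^r$. If $d=1$, they also satisfy $|c|\le C_r\eta^rh^{|\pi|}$.
\end{lemma}

\begin{proof}
In both schemes, $\xi^a=h^{-d}\sum_ic_i^a(\delta_{Y_i}-\operatorname{law}Y_i)$, where the $Y_i$ are independent, $0\le c^a_i\le1/m$ and $\sum_ic_i^a=1$. Expand the moment in cumulants. Those of order one vanish. A cumulant of order $j\ge2$ is a sum over $i$, and the products of the $c_i^a$ sum to at most $m^{1-j}$.

Expand each cumulant of $\delta_{Y_i}$ back into moments. The term of a partition $\pi'$ of its $j$ indices has coefficient at most
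\[
Cm^{1-j}h^{-d(j-|\pi'|)}=Cm^{1-|\pi'|}\prod_{b\in\pi'}\delta^{2(|b|-1)} .
\]
If $\pi'$ has a singleton, then $|\pi'|\ge2$ and $m^{1-|\pi'|}\le m^{-|\pi'|/2}$. So each singleton contributes at most $m^{-1/2}\le\delta$, and each other block $b$ at most $\delta^{|b|}$. For $d=1$, use $m^{-1/2}=h\eta$ and $\delta^{|b|}\le h\eta^{|b|}$ for $|b|\ge2$.
\end{proof}

We also use the following theorem of Nash-Williams and Tutte.

\begin{lemma}[\cite{NW,Tu}]\label{lem:NW}
A finite multigraph has two edge-disjoint spanning trees if every partition of its nodes into $v$ parts has at least $2(v-1)$ edges joining different parts.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:bias}}

We work modulo functions and kernels that are $O(h^\infty)$ in $C^\infty$. The kernels may then be cut off to a fixed small neighborhood of the diagonal. In a chart,
\begin{equation}\label{eq:K}
K_\ell(x,x+hv)=\tilde K^{(\ell)}\Big(\Big\|\int_0^1d\iota^{(\ell)}_{x+thv}(v)\,dt\Big\|\Big).
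\end{equation}
After the cutoff, the right side is smooth in $(x,v,h)$ across $h=0$. It is Schwartz in $v$, as are all its derivatives, and it is invariant under $(v,h)\mapsto(-v,-h)$. Hence $K_2[\sigma_X]$, $D_2$ and $D_1$ are smooth and positive in $(x,h)$, and even in $h$. The first two equal $p$ and $pp_Z$ at $h=0$.

Composing two kernels $\mathsf a_1,\mathsf a_2$ with these properties gives the kernel
\[
\int\mathsf a_1(x,v',h)\,\mathsf a_2(x+hv',v-v',h)\,dv',
\]
which has them too. Therefore
\begin{equation}\label{eq:Tlocal}
Tf(x)=\int_{\R^d}\mathsf a(x,v,h)f(x+hv)\,dv,\qquad \mathsf a(x,-v,-h)=\mathsf a(x,v,h),
\end{equation}
with $\mathsf a$ smooth and Schwartz in $v$. We may normalize $\int\mathsf a\,dv=1$, because $T1=1$. The right side of \eqref{eq:Tlocal} is $C^4$ and even in $h$. So it equals $f+h^2\cL'f+O(h^4\|f\|_{C^4})$ for a second-order differential operator $\cL'$.

To identify $\cL'$, write $T=P_1P_2$, where
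\[
P_2f=\frac{K_2[f\sigma_X]}{K_2[\sigma_X]},\qquad P_1f=\frac{K_1[f\sigma']}{K_1[\sigma']},\qquad
\sigma'=D_2^{-\alpha}K_2[\sigma_X]\,\sigma_Z .
\]
The density of $\sigma'$ with respect to $h^{-d}dV^{(1)}$ is $\rho_1+O(h^2)$ in $C^\infty$. For smooth $F$, the expansion of Coifman and Lafon \cite[Lemma 8]{CL} reads
\[
h^{-d}\int K_\ell(x,y)F(y)\,dV^{(\ell)}(y)=F+h^2(c_\ell\Delta^{(\ell)}F+q_\ell F)+O(h^4),
\]
with a function $q_\ell$ independent of $F$. Taking quotients gives
\[
P_\ell f=f+h^2c_\ell\,\rho_\ell^{-1}\big(\Delta^{(\ell)}(\rho_\ell f)-f\Delta^{(\ell)}\rho_\ell\big)+O(h^4).
\]
Composing the two expansions shows that $\cL'=\cL$. \qed

\subsection{Proof of Theorem \ref{thm:var}}

\begin{proof}[Proof of (a)]
As in Singer's analysis \cite{Si}, the gain comes from the smallness of $f(y)-f(x)$. We keep this factor in every error term, including those caused by the random normalization.

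The functions $D_1,D_2$ are bounded above and below. We work on the intersection of finitely many events from Lemma \ref{lem:conc}. First,
\begin{equation}\label{eq:mass}
\sup_x\int\br{x,y}^{-d-1}(\hat\sigma_X+\hat\sigma_Z)(dy)\le C .
\end{equation}
It follows, by the lemma again, that
\[
\hat D_2-D_2=K_2\big[K_2[\xi^Z]\hat\sigma_X\big]+K_2\big[K_2[\sigma_Z]\xi^X\big]=O(\bar\delta).
\]

Assume $\operatorname{Lip}(f)=1$. Let $G(x,z)=h^{-1}\int K_2(z,y)(f(y)-f(x))\,\sigma_X(dy)$, and define $\hat G$ with $\hat\sigma_X$. Split $f(y)-f(x)$ at $f(z)$ and apply the lemma to both pieces. This gives
\[
|G(x,z)|\le C\br{x,z},\qquad|\hat G(x,z)-G(x,z)|\le C\bar\delta\br{x,z}.
\]
By \eqref{eq:mass} and the decay of $K_1$,
\begin{align*}
h^{-1}\hat D_1(\hat Tf-f)(x)&=\int K_1(x,z)\hat D_2(z)^{-\alpha}\hat G(x,z)\,\hat\sigma_Z(dz)\\
&=\int K_1(x,z)D_2(z)^{-\alpha}G(x,z)\,\hat\sigma_Z(dz)+O(\bar\delta).
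\end{align*}
The last integrand is deterministic, so $\hat\sigma_Z$ can be replaced by $\sigma_Z$ at cost $O(\bar\delta)$. The resulting integral is $h^{-1}D_1(Tf-f)(x)$, which is bounded. The same argument with $K_2[\sigma_X]$ in place of $G$ gives $\hat D_1=D_1+O(\bar\delta)$. Dividing, we obtain $\|\hat Tf-Tf\|_\infty\le Ch\bar\delta$, which is (a).
\end{proof}

From now on Assumption \ref{B} holds and $\delta\le m^{-\kappa/2}$. Let $\mathcal G$ be the event that \eqref{eq:mass} holds and $\|\hat D_\ell-D_\ell\|_\infty\le C\bar\delta$ for $\ell=1,2$. For any prescribed $A$, a large $C$ gives $\mathbb P(\mathcal G)\ge1-m^{-A}$.

We approximate $\hat T$ by a polynomial in the noise. For an integer $M\ge1$, put
\begin{gather*}
u_2=\frac{\hat D_2}{D_2}-1,\qquad
\tilde Uf=K_1\Big[D_2^{-\alpha}\sum_{j=0}^M\binom{-\alpha}ju_2^j\,K_2[f\hat\sigma_X]\,\hat\sigma_Z\Big],\\
u_1=1-\frac{\tilde U1}{D_1},\qquad \tilde Tf=D_1^{-1}\sum_{j=0}^Mu_1^j\,\tilde Uf .
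\end{gather*}
Then $\tilde T$ is a polynomial in $(\xi^X,\xi^Z)$ with constant term $T$. Each monomial of $\tilde Tf(x)$ is an integral over variables that form a tree rooted at $x$. The edges carry $K_1$ or $K_2$, the variables carry uniformly smooth weights, and one variable carries $f$. Every variable other than $x$ is integrated against one of $\sigma_X,\sigma_Z,\xi^X,\xi^Z$.

Let $V_i=\nabla^{(2)}\iota^{(2)}_i$ for $1\le i\le d_2$. These vector fields satisfy $\sum_id\iota_i^{(2)}(v)V_i=v$ and $\sum_iV_i^2=\Delta$. For an operator $W$ with kernel measure $W(x,dy)$, let $\|W\|_k$ be the supremum of
\[
\int\br{x,y}\,\big|(hV_{i_1})\cdots(hV_{i_j})W\big|(x,dy)
\]
over $x$, over $j\le k$ and over all indices. The derivatives act on $x$.

\begin{lemma}\label{lem:poly}
On $\mathcal G$, for $k\le M$, we have $\|T\|_k+\|\hat T\|_k\le C$ and $\|\hat T-\tilde T\|_k\le C\bar\delta^{M+1-k}$.
\end{lemma}

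\begin{proof}
In $U,\hat U,\tilde U$, the variable $x$ occurs only in $K_1$. By \eqref{eq:mass} and $u_2=O(\bar\delta)$, these operators have bounded norms, and $\|\hat U-\tilde U\|_k\le C\bar\delta^{M+1}$. So $u_1=O(\bar\delta)$, the scaled derivatives of $u_1$ are bounded, and $\hat D_1$ and $\tilde U1$ are bounded below. Now apply the Leibniz rule to
\[
\hat T-\tilde T=\frac{\hat U-\tilde U}{\hat U1}+\Big(\frac1{\hat U1}-\frac1{\tilde U1}\Big)\tilde U+\frac{u_1^{M+1}}{\tilde U1}\,\tilde U .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $F=(f-f(x))/h$, so that $|F(y)|\le C\br{x,y}$. The variable in (b) is $\delta^{-1}(\hat T-T)F(x)$. By Lemma \ref{lem:poly} with $M=1$ and $k=0$, we may replace $\hat T$ by $\tilde T$. By Lemma \ref{lem:mom}, a monomial of degree $j$ has second moment $O(\delta^{2j})$. So only the linear part matters. Denoting linear parts by a dot, it is the value at $x$ of $D_1^{-1}(\dot UF-TF\cdot\dot U1)$, where
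\begin{align*}
\dot UF&=K_1\big[D_2^{-\alpha}K_2[F\sigma_X](\xi^Z-\alpha\dot u_2\sigma_Z)\big]+K_1\big[D_2^{-\alpha}K_2[F\xi^X]\sigma_Z\big],\\
\dot u_2&=D_2^{-1}\big(K_2[K_2[\xi^Z]\sigma_X]+K_2[K_2[\sigma_Z]\xi^X]\big).
\end{align*}
This has the form $\int\phi^Z\,d\xi^Z+\int\phi^X\,d\xi^X$, where the deterministic functions $\phi^Z,\phi^X$ decay faster than any power of $\br{x,\cdot}$.

In the coordinates $y=\exp_x(hv)$, we have $F\to df_x$, and the normalized kernels converge to $k_1,k_2$. Since these are even, $TF(x)\to0$ and $k_2*df_x=df_x$. Dominated convergence gives $\phi^Z\to\Phi_Z/p_Z(x)$ and $\phi^X\to\Phi_X/p(x)$. After division by $\delta$, the linear part is a sum of independent centered variables of size $O(\delta)$, and its variance tends to the stated value. Lindeberg's theorem applies.

Moving $x_1$ to $x$ changes $\hat\sigma_X$ by at most $2\delta^2$ in total variation. On $\mathcal G$, this changes $\hat TF(x)$ by $O(\delta^2)$, which proves the conditional statement. Finally, the Fourier transform of $\Phi_Z$ is $(1-\alpha\hat k_2^2)\hat\psi$, and $|\hat k_2|<1$ away from the origin. So $\Phi_Z\neq0$ if $df_x\neq0$.
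\end{proof}

\subsection{The population resolvent}

We now turn to Theorem \ref{thm:spec}. Choose disjoint closed discs centered at the $\zeta_i$ and contained in $\{\Real\zeta>-a\}$, with boundary circles $\mathcal C_i$. Let $\Omega$ be the set of $\zeta$ outside the open discs for which
\[
\lambda=1+h^2\zeta\quad\text{satisfies}\quad1-ah^2\le|\lambda|\le2 .
\]
For small $h$, this set contains the circles. All estimates below are uniform in $\zeta\in\Omega$. Put
\[
L=h^{-2}(T-I),\qquad\hat L=h^{-2}(\hat T-I),\qquad Q=I-h^2\Delta .
\]

Let $\Psi^s$ denote the families, indexed by $(h,\zeta)$, that are bounded in the pseudodifferential class $\Psi^s_{1,0}(\M)$. Their kernels are uniformly smooth away from the diagonal. Their local symbols are bounded in $S^s$, that is, $|\partial_x^\nu\partial_\theta^\mu b|\le C_{\mu\nu}(1+|\theta|)^{s-|\mu|}$. We use the standard calculus \cite[Section 18.1]{Ho}: principal symbols multiply, transposition replaces $\theta$ by $-\theta$ in the principal symbol, and $\Psi^s$ maps $H^r$ to $H^{r-s}$. These statements are uniform for bounded families.

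Let $\Psi^s_+$ and $\Psi^s_-$ consist of the families whose symbols are, modulo $S^{s-1}$, even and odd in $\theta$ respectively. These signs multiply under composition.

By the semiclassical elliptic parametrix \cite[Chapters 4 and 14]{Zw}, $Q^{-k}$ has, modulo an $O(h^\infty)$ smooth kernel, the local symbol
\begin{equation}\label{eq:Q}
(1+|h\theta|_x^2)^{-k}+h\,b(x,h\theta;h),\qquad b\text{ bounded in }S^{-2k-1}.
\end{equation}
In particular, $h^{2j}Q^{-k}\in\Psi_+^{-2j}$ for $0\le j\le k$.

\begin{lemma}\label{lem:res}
For small $h$ and $\zeta\in\Omega$, the operator $\cA=Q(\zeta-L)$ is invertible, and $\cA^{-1}\in\Psi_+^{-2}$. Hence $R=(\zeta-L)^{-1}=\cA^{-1}Q\in\Psi^0$. On the circles $\mathcal C_i$, we have $R-(\zeta-\cL)^{-1}\in h^2\Psi^0$.
\end{lemma}

\begin{proof}
\emph{Step 1: symbols.} By \eqref{eq:Tlocal}, $T$ has the symbol $t(x,h\theta,h)$, where
\[
t(x,\vartheta,h)=\int\mathsf a(x,v,h)e^{iv\cdot\vartheta}dv .
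\]
This function is smooth, Schwartz in $\vartheta$, even in $(\vartheta,h)$, and equal to $1$ at $\vartheta=0$. Let $t_0=t|_{h=0}$.

Apply Taylor's formula with integral remainder at $(\vartheta,h)=0$. The coefficients in the remainder are symbols of order zero in $\vartheta$, because $\int_0^1s^j(1+s|\vartheta|)^{-j-2}ds\le C(1+|\vartheta|)^{-j}$. They stay bounded in $S^0$ after the substitution $\vartheta=h\theta$. Remainders of orders two and four give
\[
L\in\Psi^2,\qquad L-\cL\in h^2\Psi^4 .
\]
Similarly, $t-t_0$ vanishes both at $h=0$ and at $\vartheta=0$, so it is $h\vartheta$ times a vector of symbols of order zero. Thus $L$ has the principal symbol $h^{-2}(t_0(x,h\theta)-1)$. Also $T\in\Psi^0$ has the principal symbol $t_0(x,h\theta)$, since $h$ times a Schwartz function of $h\theta$ is bounded in $S^{-1}$. Both principal symbols are even. Therefore
\[
\cA-\zeta=-L-\Delta(\lambda-T)\in\Psi_+^2,
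\]
and modulo $S^1$ the symbol of $\cA$ is
\[
\mathsf s(x,\theta)=h^{-2}(1+h^2|\theta|^2)(\lambda-t_0(x,h\theta)).
\]

\emph{Step 2: a parametrix.} The function $t_0$ is the characteristic function of an even positive density. So it is real, and $1-|t_0|\ge c\min(1,|\vartheta|^2)\ge c'(1-t_0)$. We have $|\lambda-t_0|\ge1-|t_0|-ah^2$ and $|\lambda-1|\le|\lambda-t_0|+1-t_0$. Together these give
\[
|\lambda-t_0|\ge c\big(|\lambda-1|+\min(1,|\vartheta|^2)\big)-Ch^2 .
\]
Hence, for small $h$, $|\mathsf s|\ge c(|\zeta|+|\theta|^2)$ whenever $|\zeta|+|\theta|^2\ge C$.

Let $P$ quantize $\chi(|\zeta|+|\theta|^2)/\mathsf s$, where $\chi$ vanishes on $[0,C]$ and equals $1$ near infinity. We use a linear quantization that sends $1$ to $I$. Since $\mathsf s-\zeta$ is bounded in $S^2$, we have $P\in\Psi_+^{-2}$ and $|\zeta|^{1/2}P\in\Psi^{-1}$. Multiplication by the constant $\zeta$ produces no remainder. So
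\[
P\cA=I+\mathcal S,\qquad\cA P=I+\mathcal S',\qquad\mathcal S,\mathcal S'\in\Psi^{-1},\qquad|\zeta|^{1/2}\mathcal S\in\Psi^0 .
\]

\emph{Step 3: inversion.} We claim that $\|u\|_{H^2}\le C\|\cA u\|_{L^2}$. For large $|\zeta|$, this follows because $\mathcal S$ is small on $H^2$. For bounded $\zeta$, the parametrix and interpolation give $\|u\|_{H^2}\le C(\|\cA u\|_{L^2}+\|u\|_{L^2})$. In this case $\Real\zeta\ge-a-O(h^2)$, so $\zeta$ stays away from the spectrum of $\cL$, and $R_0=(\zeta-\cL)^{-1}\in\Psi^{-2}$. Moreover $\cA-(\zeta-\cL)\in h^2\Psi^4$. Applying $R_0$ gives $\|u\|_{L^2}\le C\|\cA u\|_{L^2}+Ch^2\|u\|_{H^2}$, and the claim follows.

The map $\cA=h^{-2}Q(\lambda-T):H^2\to L^2$ is Fredholm of index zero. So it has a uniformly bounded inverse. Iterate the identity
\[
\cA^{-1}=P-\mathcal SP+\mathcal S\cA^{-1}\mathcal S' .
\]
After $k$ steps, the remainder maps $H^{-k}$ boundedly to $H^k$. Hence $\cA^{-1}-P\in\Psi^{-3}$. Finally, on the circles,
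\[
R-R_0=-h^2\cA^{-1}\Delta-\cA^{-1}\big(\cA-(\zeta-\cL)\big)R_0\in h^2\Psi^0 .\qedhere
\]
\end{proof}

\subsection{Approximate parity}

Fix $r_0>0$ much smaller than the convexity radius. For $o\in\M$, let $s_o$ be the reflection of $B(o,r_0)$ given by $x\mapsto-x$ in normal coordinates at $o$. For a tuple $\mathbf x$, put $r_o(\mathbf x)=h+\max_i\dist(o,x_i)$. Note that $h\br{\mathbf x}\le2r_o(\mathbf x)$. All majorants $W$ below are built from brackets by sums, products and powers, so $W(s_o\mathbf x)$ is comparable to $W(\mathbf x)$.

\begin{definition}
A family of functions $F(\mathbf x)$ belongs to $\cP^\pm(W)$ if $|F|\lesssim W$ and
\[
|F(s_o\mathbf x)\mp F(\mathbf x)|\lesssim r_o(\mathbf x)W(\mathbf x)
\]
for every $o$ and every tuple in $B(o,r_0)$. We call the signs $+$ and $-$ even and odd. We call $F$ \emph{local} if one can take $W=\br{\mathbf x}^{-k}$ for every $k$.
\end{definition}

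Signs and majorants multiply under products, also when the factors share variables. A uniformly bounded and uniformly Lipschitz function of one variable lies in $\cP^+(1)$. A function of one variable in $\cP^-(1)$ satisfies
\begin{equation}\label{eq:odd}
|F(x)|\lesssim h,
\end{equation}
as one sees by taking $o=x$. This is the cancellation that drives the proof.

\begin{lemma}\label{lem:int}
Let $F(\mathbf x,\mathbf y)\in\cP^\pm(W)$, with $\mathbf x$ nonempty. If
\[
\int\br{\mathbf x,\mathbf y}\,W(\mathbf x,\mathbf y)\,\dd\mathbf y\lesssim\br{\mathbf x}\,W'(\mathbf x),
\]
then $\int F\,\dd\mathbf y\in\cP^\pm(W')$. In particular, integrating out some variables preserves locality and sign.
\end{lemma}

\begin{proof}
The size bound holds because $\br{\mathbf x}\le\br{\mathbf x,\mathbf y}$. Since $r_o(\mathbf x,\mathbf y)\le r_o(\mathbf x)+h\br{\mathbf x,\mathbf y}$, we also have
\[
\int r_o(\mathbf x,\mathbf y)W(\mathbf x,\mathbf y)\,\dd\mathbf y\lesssim r_o(\mathbf x)W'(\mathbf x).
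\]
This controls the region where some $y_i\notin B(o,r_0)$, for both $\mathbf x$ and $s_o\mathbf x$. In the remaining region, substitute $\mathbf y\mapsto s_o\mathbf y$. The Jacobian is $1+O(r_o(\mathbf x,\mathbf y))$, so the same integral bounds the parity error.
\end{proof}

Fix $N=d+2$. Define the vector-valued operators
\[
\cD f=(f,Q^NV_1f,\dots,Q^NV_{d_2}f),\qquad\Gamma=h^{-1}\cD RQ^{-2N-1},
\]
with components numbered from $0$. The powers of $Q$ serve to make the kernels below bounded. Put $w(x,y)=\br{x,y}^{1-d}$.

\begin{lemma}\label{lem:Gamma}
The kernel of $\Gamma$ satisfies
\begin{equation}\label{eq:Gsize}
|\Gamma|\lesssim w,\qquad h|\nabla_x\Gamma|+h|\nabla_y\Gamma|\lesssim\br{x,y}^{-d},\qquad|\nabla_y\Gamma_0|\lesssim w .
\end{equation}
It is $Ch^{-C}$-Lipschitz in $\zeta$. If $d\ge2$, then each component lies in $\cP^-(w)$, and
\begin{equation}\label{eq:Gdiff}
\Gamma(x,z)-\Gamma(x,y)\in\cP^-\Big(\frac{\br{z,y}}{\br{x,y,z}}\big(w(x,z)+w(x,y)\big)\Big).
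\end{equation}
\end{lemma}

\begin{proof}
We have $h\Gamma_0=\cA^{-1}Q^{-2N}$ and, for $i\ge1$,
\[
h\Gamma_i=\sum_{j=0}^N\binom Nj(-\Delta)^jV_i\,\cA^{-1}\,h^{2j}Q^{-2N}.
\]
So $h\Gamma\in\Psi_-^{-1}$ and $h^{2N+1}\Gamma\in\Psi_-^{-1-2N}$. The local symbols of $h\Gamma$ therefore satisfy
\begin{equation}\label{eq:symb}
|\partial_x^\nu\partial_\theta^\mu b|\le C_{\mu\nu}(1+|\theta|)^{s-|\mu|}(1+h|\theta|)^{-2N}
\end{equation}
with $s=-1$. Their even parts, and the whole symbol of $h\Gamma_0$, satisfy it with $s=-2$.

For a symbol satisfying \eqref{eq:symb}, the frequencies $|\theta|\sim2^j$ contribute at most
\[
C2^{j(d+s)}(1+2^j|x-y|)^{-2N}(1+2^jh)^{-2N}
\]
to the kernel with respect to $dV^{(2)}$. For $-d\le s\le0$, the sum over $j$ is $\lesssim(h\br{x,y})^{-d-s}$. Each derivative raises $s$ by one, and passing to $\dd y$ multiplies the kernel by $h^d$. Together with smoothness away from the diagonal, this proves \eqref{eq:Gsize}. For the dependence on $\zeta$, use the resolvent identity and the fact that $\cD R(\zeta)R(\zeta')Q^{-2N-1}\in h^{-4N-2}\Psi^{-2N-1}$.

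Let $d\ge2$. In normal coordinates at $o$, put $\Gamma^\sharp(x,y)=\Gamma(-x,-y)+\Gamma(x,y)$. The symbol bounds are uniform in $o$, by compactness. Up to the smooth volume factor, the symbol of $h\Gamma^\sharp$ is
\[
\big[b(-x,-\theta)-b(x,-\theta)\big]+\big[b(x,-\theta)+b(x,\theta)\big].
\]
The first term is $O(|x|)$ times a symbol with $s=-1$, and the second has $s=-2$. The volume factors at $y$ and $-y$ differ by a function that is $O(r_o)$ with bounded gradient. Since $h\br{x,y}\le2r_o$, we get
\[
|\Gamma^\sharp|\lesssim r_ow,\qquad h|\nabla_y\Gamma^\sharp|\lesssim r_o\br{x,y}^{-d}.
\]
The first bound says that $\Gamma\in\cP^-(w)$. If $\dist(z,y)\le\dist(x,y)/2$, then \eqref{eq:Gdiff} follows by integrating the gradient bounds for $\Gamma$ and $\Gamma^\sharp$ along the geodesic from $y$ to $z$. Otherwise $\br{z,y}$ is comparable to $\br{x,y,z}$, and the undifferentiated bounds suffice.
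\end{proof}

\begin{definition}
A \emph{vertex} of degree $j\ge1$ is a random operator
\[
F\mapsto\int b(x,y,t_1,\dots,t_j)\cdot F(y)\,\dd y\;\xi^{a_1}(dt_1)\cdots\xi^{a_j}(dt_j),
\]
where the components of $b$ are deterministic, real, local and odd. We call $x$ its entry variable and $y$ its exit variable.
\end{definition}

Operator norms without a subscript refer to bounded measurable functions with the supremum norm.

\begin{lemma}\label{lem:B}
There is a random operator $B$ such that, on smooth functions,
\begin{equation}\label{eq:factor}
\hat L-L=h^{-1}Q^{-2N-1}B\cD .
\end{equation}
For each $k$, there is a sum $\tilde B$ of boundedly many vertices of bounded degree such that, on $\mathcal G$ and for small $h$, $\|B\|\le C$ and $\|B-\tilde B\|\le m^{-k}$.
\end{lemma}

\begin{proof}
Let $J$ be the kernel of $Q^{-N}$. By \eqref{eq:Q} and $2N>d+1$, it is local and even, and $|J|+h|\nabla_xJ|\le C_j\br{x,y}^{-j}$ for all $j$. Choose minimizing geodesics $\gamma:[0,1]\to\M$ from $x$ to $y$, measurably in $(x,y)$. Put $\omega_0=0$ and
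\[
\omega_i(x,y,u)=h^{-1}\int_0^1(\iota_i^{(2)}\circ\gamma)'(t)\,J(\gamma(t),u)\,dt .
\]
Since $V_if=Q^{-N}(\cD f)_i$,
\begin{equation}\label{eq:omega}
f(y)-f(x)=h\int\omega(x,y,u)\cdot\cD f(u)\,\dd u,\qquad\int|\omega|\,\dd u\le C\br{x,y}.
\end{equation}
In normal coordinates at $o$, we have $\gamma(t)=x+t(y-x)+O(|y-x|^2)$ in $C^1$. Also $|y-x|^2/h\le Cr_o\br{x,y}$, and $d\iota^{(2)}$ varies by $O(r_o)$. Reflection reverses $y-x$, so
\[
\omega\in\cP^-\big(\br{x,y}^{j+2}\br{x,u}^{-j}\big)\quad\text{for every }j .
\]

For an operator $W$, define
\[
W^\flat F(x)=\iint\omega(x,y,u)\cdot F(u)\,\dd u\;(Q^{2N+1}W)(x,dy).
\]
Then $\|W^\flat\|\le C\|W\|_{4N+2}$. Put $B=(\hat T-T)^\flat$ and $\tilde B=(\tilde T-T)^\flat$. Identity \eqref{eq:factor} follows from \eqref{eq:omega} and $(\hat T-T)1=0$. The norm bounds follow from Lemma \ref{lem:poly} with $M$ large.

It remains to treat each monomial of $\tilde T-T$. Expand $Q=I-\sum_i(hV_i)^2$ by the Leibniz rule. Every resulting term contains an even number of derivatives $hV_i$. By \eqref{eq:K}, in normal coordinates at $o$, applying $j$ of them to $K_\ell(x,y)$ gives a constant-coefficient derivative of order $j$ of the even function $\tilde K^{(\ell)}(|v|_{g^{(\ell)}(o)})$ at $v=(y-x)/h$. The error is $O(r_o\br{x,y}^{-j'})$ for every $j'$. So this factor is local with sign $(-1)^j$.

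A smooth weight is even. Once differentiated it is $O(h)$, so it can be assigned either sign. The edges form a tree, so each term is local and even. Multiplying by $\omega$ makes it local and odd. By Lemma \ref{lem:int}, integrating the variables that carry $\sigma_X$ or $\sigma_Z$ leaves a vertex.
\end{proof}

\subsection{Moments of the perturbation series}

The bound $\|\Gamma\|\lesssim h^{-1}$ loses a factor $h^{-1}$ at every order of the series in $\Gamma B$. The next proposition removes all these losses.

\begin{proposition}\label{prop:key}
Let $B_1,\dots,B_k$ be vertices of total degree $j$. Let $F$ be deterministic with $\|F\|_\infty\le1$. For every even integer $q\ge2$, uniformly in $x$ and $F$,
\[
\mathbb E\,|\Gamma B_1\Gamma B_2\cdots\Gamma B_kF(x)|^q\lesssim\eta^{jq}.
\]
\end{proposition}

We first isolate the step that uses the cancellation.

\begin{lemma}\label{lem:insert}
Let $d\ge2$, and let $\Gamma'$ be a component of $\Gamma$ or of $\bar\Gamma$. If $\Sigma\in\cP^-(\br{x,y}^{-d-1})$ and $G\in\cP^-(w)$, then the composed kernels satisfy
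\[
\Gamma'\Sigma\in\cP^+(\br{x,y}^{-d}),\qquad\Gamma'\Sigma G\in\cP^-(w).
\]
\end{lemma}

\begin{proof}
Write
\[
\Gamma'\Sigma(x,y)=\int\big(\Gamma'(x,z)-\Gamma'(x,y)\big)\Sigma(z,y)\,\dd z+\Gamma'(x,y)\int\Sigma(z,y)\,\dd z .
\]
The first term lies in $\cP^+(\br{x,y}^{-d})$ by \eqref{eq:Gdiff} and Lemma \ref{lem:int}, since
\[
\int\br{z,y}^{-d}\big(w(x,z)+w(x,y)\big)\,\dd z\lesssim\br{x,y}^{1-d}.
\]
The same lemma gives $\int\Sigma(z,y)\,\dd z\in\cP^-(1)$. By \eqref{eq:odd}, the second term is $\lesssim h\br{x,y}\cdot\br{x,y}^{-d}$. As $h\br{x,y}\le\min(C,2r_o)$, it lies in $\cP^+(\br{x,y}^{-d})$ too.

For the second claim, use Lemma \ref{lem:int} again. Since $\br{x,y,z}\le\br{x,y}+\br{x,z}$ and $d\ge2$, estimate \eqref{eq:conv} gives
\[
\int\br{x,y,z}\br{x,z}^{-d}w(z,y)\,\dd z\lesssim\br{x,y}^{2-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
\emph{Step 1: diagrams.} Expand in components, so that all kernels are scalar. The $q$-th power is a product of $q$ chains of vertices, each starting at the root $x$. Apply Lemma \ref{lem:mom} to the $jq$ noise variables, and fix one term $c\,\mu_\pi$.

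Link two vertices if they have noise variables in the same block of $\pi$. Call the connected components \emph{clusters}. Integrate out the noise variables. By Lemma \ref{lem:int}, a cluster of $r$ vertices becomes a local function of their $2r$ entry and exit variables, with sign $(-1)^r$.

If $d=1$, then $|\Gamma|\lesssim1$, and the integral of each cluster is $\lesssim h^{-1}$. There are at most $|\pi|$ clusters, and $|c|\le C\eta^{jq}h^{|\pi|}$. This proves the case $d=1$.

Let $d\ge2$. Then $|c|\le C\eta^{jq}$, and we must show that the remaining integral is $\lesssim1$. It is a \emph{diagram} in the following sense. Vertices are arranged in chains and grouped into clusters as above. Each vertex is entered by a \emph{line}, which is a kernel in $\cP^-(w)$ joining the root or the preceding exit variable to its entry variable. Each chain ends in a function that is $\lesssim1$.

A \emph{closed segment} is a nonempty set of consecutive vertices of one chain that is a union of clusters. We will remove closed segments one at a time while maintaining the following property, which holds initially.
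\begin{quote}
$(*)$ The line entering the first vertex of each closed segment is a component of $\Gamma$ or $\bar\Gamma$.
\end{quote}

\emph{Step 2: a minimal closed segment.} Suppose some chain has a closed segment. Among its closed segments, take those that start latest, and let $I$ be the shortest of them. Then $I$ contains no smaller closed segment.

Multiply the cluster functions of $I$ and the lines between its vertices. Integrate all variables except the first entry $y$ and the last exit $y'$. We claim that the result satisfies
\begin{equation}\label{eq:Sigma}
\Sigma(y,y')\in\cP^-\big(\br{y,y'}^{-d-1}\big).
\end{equation}
If $I$ has $r$ vertices, then it has $r-1$ lines, so the integrand is odd. If $I$ is a single cluster, the integrand is local, and the claim follows.

Otherwise, let $H$ be the multigraph whose nodes are the clusters of $I$ and whose edges are its lines. Add an auxiliary edge from the last vertex to the first, so that the vertices are cyclically ordered. Consider a nonempty proper set of nodes. The number of edges across its cut is twice the number of cyclic runs formed by its vertices. If there were only one run, this run or its complement would be a smaller closed segment in $I$. So every cut has at least four edges.

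A partition into $v\ge2$ parts therefore has at least $2v$ crossing edges. By Lemma \ref{lem:NW}, two edge-disjoint spanning trees remain after we delete the auxiliary edge and any one other edge.

Choose a representative variable in each cluster. Using $\br{x,z}\le\br{x,y}\br{y,z}$ and the locality of the clusters, we can take as majorant of the integrand
\[
W=\prod_{\mathsf c}\br{\mathsf c}^{-k'}\prod_{e\in H}\br{e}^{1-d},
\]
with $k'$ as large as we wish. Here $\br{\mathsf c}$ is the bracket of the variables of the cluster $\mathsf c$, and $\br e$ is the bracket of the representatives at the ends of $e$.

Let $\mathbf y$ list all the variables, and let $e_*$ maximize $\br e$. As $H$ is connected, $\br{\mathbf y}\le C\br{e_*}\prod_{\mathsf c}\br{\mathsf c}$. The factor $\br{e_*}^{1-d}$ absorbs $\br{e_*}$, because $d\ge2$. Take edge-disjoint spanning trees $\mathcal T_1,\mathcal T_2$ of $H-e_*$, and bound the other edge factors by $1$. Since $2d-2\ge d$,
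\begin{equation}\label{eq:trees}
\prod_{e\in\mathcal T_1\cup\mathcal T_2}\br e^{1-d}\le\prod_{e\in\mathcal T_1}\br e^{-d}+\prod_{e\in\mathcal T_2}\br e^{-d}.
\end{equation}
Use the remaining powers of $\br{\mathsf c}$ to join each variable to its representative. We obtain
\[
\br{\mathbf y}\,W\le C\sum_{\mathcal T}\prod_{\{u,u'\}\in\mathcal T}\br{u,u'}^{-d},
\]
where $\mathcal T$ runs over all trees on the variables $\mathbf y$.

For each tree, repeatedly integrate out leaves other than $y$ and $y'$. Then convolve along the path from $y$ to $y'$. By \eqref{eq:conv}, the result is $\lesssim\br{y,y'}^{-d}$. Lemma \ref{lem:int} now gives \eqref{eq:Sigma}.

\emph{Step 3: removing the segment.} By $(*)$, the line $\Gamma'$ entering $I$ is covered by Lemma \ref{lem:insert}. If a line $G$ follows $I$, replace $\Gamma'$, $I$ and $G$ by the single line $\Gamma'\Sigma G$. If $I$ ends the chain, with final function $F'$, take $\Gamma'\Sigma F'$ as the new final function. It is $\lesssim1$ by \eqref{eq:conv}. In both cases we get a smaller diagram with the same value.

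Every closed segment of the new diagram comes from a closed segment of the old one with the same first vertex, by reinserting $I$ if necessary. By the choice of $I$, this first vertex is not the one following $I$. So its entering line is unchanged, and $(*)$ persists. After finitely many steps, no closed segment remains.

\emph{Step 4: the remaining diagram.} Form the multigraph whose nodes are the root and the clusters, and whose edges are the lines. A nonempty set of clusters is entered by one line for each maximal run of its vertices along the chains. A single run would be a closed segment, so at least two lines enter.

In a partition into $v$ parts, there are $v-1$ parts without the root, and hence at least $2(v-1)$ crossing edges. Lemma \ref{lem:NW} gives two edge-disjoint spanning trees. By \eqref{eq:trees}, the integrand is again bounded by a sum of tree products with exponent $-d$. Integrating from the leaves to the root gives $\lesssim1$.
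\end{proof}

\subsection{Proof of Theorem \ref{thm:spec}}

By hypothesis, $m^{-1/2}\le\eta\le m^{-\kappa/2}$ and $h^{-d_*}\le m$. Write $Y\prec y$ if, for all $\tau',A'>0$, we have $\mathbb P(Y>m^{\tau'}y)\le m^{-A'}$ once $h$ is small.

Proposition \ref{prop:key} and Markov's inequality give
\begin{equation}\label{eq:chain}
\sup_{\zeta\in\Omega}\|\Gamma B_1\cdots\Gamma B_kF\|_\infty\prec\eta^j
\end{equation}
for $F=\cD Rf$ with $f$ fixed and smooth, and also simultaneously for all $F=\Gamma(\cdot,y)$, $y\in\M$. Indeed, these functions $F$ are deterministic and $\lesssim1$. Each vertex has norm at most $m^C$ for every sample. By Lemma \ref{lem:Gamma} and the resolvent identity, the expressions are $m^C$-Lipschitz in $x$, $y$ and $\zeta$. Since $|\zeta|\le3m$, a union bound over a net of polynomial size gives the suprema.

\emph{Step 1: inverting the perturbation.} Let $k_0=\lceil8/\kappa\rceil$. Choose $\tilde B$ in Lemma \ref{lem:B} so that $\|B-\tilde B\|\le m^{-k_0-4}$ on $\mathcal G$. Since $\|\Gamma\|\lesssim m$,
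\begin{equation}\label{eq:trunc}
\|(\Gamma B)^k-(\Gamma\tilde B)^k\|\prec m^{-3}\qquad(1\le k\le k_0+1).
\end{equation}
By \eqref{eq:chain}, the kernel of $(\Gamma\tilde B)^{k_0}\Gamma$ is uniformly $\prec\eta^{k_0}\le m^{-4}$. The total $\dd x$-measure of $\M$ is at most $Cm$. Hence
\begin{equation}\label{eq:radius}
\sup_{\zeta\in\Omega}\|(\Gamma B)^{k_0+1}\|\prec m^{-3}.
\end{equation}
We work on the event that this norm is at most $1/2$. Then $I-t\Gamma B$ is invertible for all $t\in[0,1]$ and $\zeta\in\Omega$.

Put $L_t=L+t(\hat L-L)$. On $C(\M)$, the operator $\zeta-L_t$ is a nonzero multiple of $I$ plus a compact smoothing operator. If $(\zeta-L_t)u=f$ with $f$ smooth, then $u$ is smooth, and \eqref{eq:factor} gives
\begin{equation}\label{eq:fix}
(I-t\Gamma B)\cD u=\cD Rf .
\end{equation}
Taking $f=0$ shows that $\zeta-L_t$ is injective, and hence invertible. So $\Omega$ lies in the resolvent set of every $L_t$.

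The rank of the Riesz projection of $L_t$ for $\mathcal C_i$ is therefore independent of $t$. At $t=0$ it may be computed on $L^2$, because the generalized eigenfunctions are smooth. By Lemma \ref{lem:res}, that projection is within $O(h^2)$ of the one for $\cL$. Thus the Riesz projection $\hat\Pi_i$ of $\hat L$ has rank $\dim E_i$.

\emph{Step 2: the resolvent error.} Let $f$ belong to a fixed basis of $E_i$. Let $\zeta\in\mathcal C_i$ and $F=\cD Rf$. This function is uniformly smooth, since $R\in\Psi^0$. Let $B^{[1]}$ be the sum of the vertices of degree one in $\tilde B$. Use
\[
(I-\Gamma B)^{-1}=\big(I-(\Gamma B)^{k_0+1}\big)^{-1}\sum_{k=0}^{k_0}(\Gamma B)^k
\]
in \eqref{eq:fix}, and take the component $0$. By \eqref{eq:chain}--\eqref{eq:radius},
\[
\big\|(\zeta-\hat L)^{-1}f-Rf-\Gamma_0B^{[1]}F\big\|_\infty\prec\eta^2 .
\]

The linear term has one more cancellation. Since $F\in\cP^+(1)$, the function $B^{[1]}F(z)$ is a finite sum of integrals $\int b(z,t)\,\xi(dt)$ with $b$ local and odd. By \eqref{eq:odd}, $|\int b(z,t)\,\dd z|\lesssim h$. By \eqref{eq:Gsize},
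\[
|\Gamma_0(x,t)|\lesssim w(x,t),\qquad|\Gamma_0(x,z)-\Gamma_0(x,t)|\lesssim h\br{z,t}^dw(x,t).
\]
Thus $\phi_x(t)=\int\Gamma_0(x,z)b(z,t)\,\dd z$ satisfies $|\phi_x(t)|\lesssim hw(x,t)$.

The summands of $\int\phi_x\,d\xi$ are $\lesssim h\delta^2$. Their total variance is $\lesssim h^2\delta^2\int w^2\,\dd t\lesssim h^2\eta^2$. Bernstein's inequality and a net give $\|\Gamma_0B^{[1]}F\|_\infty\prec h\eta$, uniformly on $\mathcal C_i$. Now use Lemma \ref{lem:res} and $m^{\tau/2}h\eta\le h^2+m^\tau\eta^2=\cE$. With the required probability,
\begin{equation}\label{eq:final}
\sup_{\zeta\in\mathcal C_i}\big\|(\zeta-\hat L)^{-1}f-(\zeta-\cL)^{-1}f\big\|_\infty\le C\cE\|f\|_\infty\qquad(f\in E_i).
\end{equation}

\emph{Step 3: eigenvalues and eigenvectors.} We finish with the classical contour argument; compare \cite{Os}. Integrating \eqref{eq:final} against $1$ and $\zeta$ gives
\[
\|\hat\Pi_if-f\|_\infty+\|\hat L\hat\Pi_if-\cL f\|_\infty\le C\cE\|f\|_\infty\qquad(f\in E_i).
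\]
Since $\cE$ is small and the dimensions agree, $\hat\Pi_i$ maps $E_i$ isomorphically onto the whole range of $\hat\Pi_i$, with inverse bounded by $2$. Under this isomorphism, $\hat L$ becomes the operator $\cL|_{E_i}+O(\cE)$. Taking the trace bounds the mean of its eigenvalues. Moreover, $(\cL|_{E_i}-\zeta_i+O(\cE))^{\varrho_i}=O(\cE)$, which bounds each eigenvalue.

Finally, $\hat T=\mathsf E\mathsf R$ and $\LAD=\mathsf R\mathsf E$, where $\mathsf R$ restricts a function to the data points and $\mathsf E$ is linear. As in \cite{vLBB}, $\mathsf R$ is therefore a bijection between the generalized eigenspaces of $\hat T$ and $\LAD$ for every nonzero eigenvalue. The eigenvalues of $\LAD$ have modulus at most $1$. By Step 1, those with modulus at least $1-a\epsilon$ are exactly the numbers $1+\epsilon\zeta$, where $\zeta$ is an eigenvalue of $\hat L$ inside one of the circles. This proves (a), and $\mathcal I_i=\mathsf R\hat\Pi_i|_{E_i}$ proves (b). \qed

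\section{Conclusion}

LAD has two different landmark thresholds. Pointwise convergence needs about $\epsilon^{-d/2-1}$ landmarks, as conjectured in \cite{LAD}. For $d\ge2$, the leading eigenvectors need only about $\epsilon^{-d/2}$, and neither exponent can be lowered. The limit is in general not self-adjoint, so an implementation should allow for conjugate pairs of eigenvectors.

Our spectral theorem assumes smoothness and loses a factor $m^\tau$. We have not proved that the rate $m^{-2/(d_*+2)}$ is optimal, and we have not determined the exact threshold for $d=1$.

\end{document}
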